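# The Data Cost of Utility Fairness in Personalized Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility fairness requires the prices of any two customers to differ by at most a fixed multiple of the difference between their utilities. A seller must estimate those utilities, typically from a pilot experiment. We ask how long the pilot must be if $n$ customers are then to be priced fairly with probability $1-\zeta$, at a revenue loss of $\eta$ per customer, while an auditor may add $k$ disguised testers. With two or more features, no pilot is long enough to make an entire non-constant policy fair. If all customers are quoted simultaneously, the required length is $\Theta((n+k)^2\eta^{-2}\log(1/\zeta))$. If they are quoted one at a time, it is

$$(n/\eta)^2\cdot 4^{\,k+\sqrt{2\log_2(n/\zeta)}}$$

up to a factor polylogarithmic in $n/\zeta$. We prove the lower bound at any instance satisfying a standard condition under which fairness binds, and we give an algorithm that matches it without knowing who the testers are.

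**Keywords:** Personalized pricing, Demand learning, Utility fairness, Sample complexity, Auditing

## 1. Introduction

Personalized pricing lets a firm tailor its offer to each customer's features. It also invites comparison. Customers compare their quotes, and auditors send testers with chosen profiles to see how the firm treats them (Ayres and Siegelman 1995). A firm that promises fair prices needs the promise to survive these comparisons.

Chen, Simchi-Levi and Wang (2023) proposed such a promise, called *utility fairness*. Customers with features $x$ and $x'$ must receive prices within $\delta_0|(x-x')^\top\theta_0|$ of each other, where $x^\top\theta_0$ is the baseline utility. Since $\theta_0$ is unknown, their algorithm first runs a pilot at non-personalized prices. It then prices linearly in the estimated utility, with a slightly reduced slope as a cushion against estimation error. A pilot of length about $\eta^{-2}$ makes this cushion cost $\eta$ per customer.

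The promise, however, concerns every pair of customers, and a larger market contains closer pairs. This paper asks: *how much data does a seller need in order to keep the promise to $n$ customers?* Our contributions are as follows.

1. **An entire policy cannot be made fair** (Sec. 4.1). With at least two features, a learned policy that is utility-fair is almost surely constant, for almost every $\theta_0$. Hence the guarantee in Theorem 4 of Chen et al. (2023) cannot hold as stated in these dimensions. What can be guaranteed is fairness among the customers who actually arrive.

2. **Simultaneous quotes need quadratically many observations** (Sec. 4.2). For $n$ customers and $k$ testers, we determine the required pilot length up to a constant factor.

3. **Sequential quotes need more** (Sec. 5.1). Each tester multiplies the requirement by four, so $\log_4N$ testers force a constant revenue loss on a seller with $N$ observations. Even without testers, chance arrivals multiply it by about $4^{\sqrt{2\log_2(n/\zeta)}}$, which outgrows every power of $\log n$. For fixed $\zeta$, a market of $n$ random customers is as demanding as roughly $\log_2n+\sqrt{2\log_2n}$ adaptive testers.

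4. **A matching algorithm** (Secs. 5.2–5.3). The algorithm holds back part of the permitted price difference in each gap between past customers. It divides this reserve by an explicit concave rule when a new customer lands in the gap. It attains the lower bound, including the constant $\sqrt2$ in the exponent, up to a polylogarithmic factor.

## 2. Related Works

**Fairness in pricing.** Cohen, Elmachtoub and Lei (2022) and Xu, Qiao and Wang (2023) constrain disparities between given groups. The closest work is Chen et al. (2023), from which we take the demand model, the fairness notion, the revenue benchmark and the two-price pilot. Our comments on that paper refer to its arXiv version.

**Individual fairness with learning.** Utility fairness is an instance of the Lipschitz condition of Dwork et al. (2012). Gupta and Kamble (2021) impose that condition across time, and Xue et al. (2026) impose it on contextual bandit policies. Both assume a known metric. Gillen et al. (2018) and Bechavod, Jung and Wu (2020) allow an unknown metric, but rely on reports of violations and permit some violations. Here the seller sees only purchases, and with high probability no pair may be treated unfairly. The mechanism behind Theorem 1, in which indistinguishable neighbors are chained together, appears in the fair bandits of Joseph et al. (2016).

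**Leaving room for later arrivals.** An adversary who repeatedly bisects forces exponentially many labels in order-preserving renaming (Attiya et al. 1990), and our testers use this idea. List labeling (Bulánek, Koucký and Saks 2015) permits relabeling, and stochastic online sorting (Hu 2025) permits disorder at a cost. Our seller can neither revise a quote nor violate a constraint. The expression $\log_2n+\sqrt{2\log_2n}$ is familiar as the height of random PATRICIA tries (Pittel and Rubin 1990), where it also reflects unusually long runs of splits. We are not aware of an earlier version of the sequential bounds below.

## 3. Models and Assumptions

A customer with context $x\in\mathcal X\subset\mathbb R^d$ who is offered $p\in[\underline p,\overline p]\subseteq[0,1]$ makes a purchase decision $y\in\{0,1\}$ with

$$\Pr[y=1\mid x,p]=f(x^\top\theta_0-\alpha_0p).$$

Write $u=x^\top\theta_0$ for the utility and $r_u(p)=pf(u-\alpha_0p)$ for the expected revenue. The link $f$ and the fairness parameter $\delta_0>0$ are known.

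**Assumption 1 (Parameters and link).** We have $d\ge2$, and $\mathcal X$ is compact and convex with nonempty interior. The pair $(\theta_0,\alpha_0)$ lies in a known compact set $\Theta\times A$ with $0\notin\Theta$. Let $U$ be the smallest interval containing all values $x^\top\theta$. On a compact interval containing all $u-\alpha p$ with $u\in U$, $\alpha\in A$ and $p\in[\underline p,\overline p]$, the link is $C^2$ and satisfies $0<f<1$ and $f'>0$.

**Assumption 2 (Contexts).** Ordinary customers have i.i.d. contexts. Their unknown density on $\mathcal X$ lies between two known positive constants.

It follows that $\mathrm{Cov}(x)$ is bounded away from singularity. It also follows that $x^\top\theta$ has density at most a known constant $L_U$ for every $\theta\in\Theta$. The next assumption is used only for lower bounds, and needs to hold at only one instance.

**Assumption 3 (Fairness binds).** The vector $\theta_0$ is interior to $\Theta$. There is $\kappa>0$ such that, for all $u\in\{x^\top\theta_0:x\in\mathcal X\}$ and $p\in[\underline p,\overline p]$,

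$$\partial_pr_u(\underline p)\ge0\ge\partial_pr_u(\overline p),\qquad \partial_u\partial_pr_u(p)-\delta_0|\partial_p^2r_u(p)|\ge\kappa .$$

This is a strict, pointwise form of the small-$\delta_0$ condition under which Chen et al. (2023) show that the optimal fair policy is linear. For linear demand, it says that the monopoly prices $u/(2\alpha_0)$ are feasible and that $\delta_0<1/(2\alpha_0)$.

### 3.1 Fair quotes and the length of the pilot

A policy $\pi:\mathcal X\to[\underline p,\overline p]$ is *utility-fair* if $|\pi(x)-\pi(x')|\le\delta_0|(x-x')^\top\theta_0|$ for all $x,x'$. Call a $\delta_0$-Lipschitz map $\varpi:\mathbb R\to[\underline p,\overline p]$ a *schedule*, and let $\mathrm{Rev}(\varpi)=\mathbb E[r_u(\varpi(u))]$. The best revenue of a utility-fair policy is $R^*=\max_\varpi\mathrm{Rev}(\varpi)$.

The seller first serves $N$ ordinary customers in a *pilot*. It may price them in any adaptive way, with no fairness requirement. It then faces a *market* of $n$ ordinary customers and at most $k$ testers. An auditor chooses when testers arrive and their contexts in $\mathcal X$, using the past but not future arrivals. Testers are not identified to the seller, and they purchase according to the same model. The seller may continue to learn during the market.

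Quotes are *simultaneous* if all market contexts are revealed before any price is set. They are *sequential* if each price must be set before the next context is revealed.

**Definition 1.** The market quotes are *fair with tolerance* $\tau\ge0$ if

$$|p_t-p_{t'}|\le\delta_0|u_t-u_{t'}|+\tau$$

for all market customers $t,t'$, testers included. A seller is *successful* if, for every instance and every auditor, the quotes are fair with probability at least $1-\zeta$ and

$$R^*-\frac1n\,\mathbb E\sum_{t\text{ ordinary}}r_{u_t}(p_t)\le\eta,$$

where the sum is over the market. Let $N_{\rm sim}$ and $N_{\rm seq}$ be the shortest pilots that admit a successful seller in the two settings.

The main case is exact fairness, $\tau=0$. Throughout, $k\ge0$ is arbitrary and

$$n\ge n_0,\qquad n^{-1/2}\le\eta\le\eta_0,\qquad 2^{-n}\le\zeta\le\eta,\qquad 0\le\tau\le\eta/n. \tag{1}$$

The bound $\eta\ge n^{-1/2}$ keeps the target above the sampling noise of the market. The bound $\zeta\le\eta$ prevents the seller from meeting the target through profits earned on the unfair event.

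The positive constants $c,C,n_0,\eta_0$ depend only on the quantities in Assumptions 1–3 and on $\delta_0$. The values of $c$ and $C$ may change between lines. We write

$$L=\log_2(n/\zeta),\qquad \Psi=\frac n\eta\,2^{\,k+\sqrt{2L}} .$$

## 4. Fair policies and simultaneous quotes

### 4.1 No pilot suffices for an entire policy

**Proposition 1.** *Fix $\alpha_0$ and the context distribution, and let a seller output a policy $\pi$ after finitely many customers. For every $\theta_0\in\Theta$ outside countably many lines through the origin, the probability that $\pi$ is utility-fair and non-constant is zero.*

The reason is that a non-constant fair policy reveals the direction of $\theta_0$ exactly. Thus fair policies and sublinear regret are incompatible whenever personalization has value.

The proof of Theorem 4 in Chen et al. (2023) bounds $|(x-x')^\top(\hat\theta-\theta_0)|$ by a small multiple of $|(x-x')^\top\theta_0|$. Such a bound is available when $d=1$. It fails for $d\ge2$, because $x-x'$ can be orthogonal to $\theta_0$.

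### 4.2 Simultaneous quotes

What a pilot does provide is a uniform additive error bound.

**Lemma 1.** *For $\epsilon\in(0,1)$, a pilot of length $C\epsilon^{-2}\ln(1/\zeta)$ yields $\hat\theta\in\Theta$ and a schedule $\hat\varpi$ such that, with probability at least $1-\zeta/4$,*

$$\sup_{x\in\mathcal X}|x^\top(\hat\theta-\theta_0)|\le\epsilon,\qquad \mathrm{Rev}(\hat\varpi)\ge R^*-\epsilon. \tag{2}$$

Let $v=x^\top\hat\theta$ be the estimated utility. Under (2), neighbors whose estimates differ by $g$ can safely be charged prices that differ by $\delta_0(g-2\epsilon)_+$. The seller gives up $2\delta_0\epsilon$ in each gap, and these concessions add up.

**Theorem 1.** *Let $\tau=0$. Under Assumptions 1–2, $N_{\rm sim}\le C(n+k)^2\eta^{-2}\ln(1/\zeta)$. If some instance satisfies Assumption 3, then $N_{\rm sim}\ge c(n+k)^2\eta^{-2}\ln(1/\zeta)$.*

## 5. Fair pricing with sequential quotes

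### 5.1 Lower Bound

**Theorem 2.** *Suppose Assumptions 1–2 hold and some instance satisfies Assumption 3. With the convention $1/0=\infty$,*

$$N_{\rm seq}\ge\frac cL\min\Big\{\frac\Psi L,\frac1\tau\Big\}^2 .$$

*In particular, exact fairness requires $N_{\rm seq}\ge c\Psi^2/L^3$.*

We describe the idea here and give the proof in Appendix C. Define the *slack* of two customers as the part of their permitted price difference that the seller leaves unused. To lose only $\eta$, the seller must leave slack $O(\eta/n)$ in order $n$ gaps. A later customer who lands in such a gap divides its slack, and one side gets at most half. Once the slack falls below the estimation error, two further customers can leave the seller with no safe quote.

Each tester can perform one halving. Ordinary customers perform $j$ successive halvings in a given gap with probability roughly $2^{-1}2^{-2}\cdots2^{-j}\approx2^{-j^2/2}$. Solving $n2^{-j^2/2}=\zeta$ gives $j=\sqrt{2L}$.

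### 5.2 Algorithm design

The algorithm keeps priced *marks* on the axis of estimated utilities. Each gap between consecutive marks carries two numbers. Its *reserve* $s$ is the part of its length that is not used for price differences. Its *credit* $D$ measures how much further bad luck it can absorb.

Let $\lambda=nL_U$ and $\Delta=1/(8\lambda)$. For $g\in(0,\Delta]$ and $D\ge0$, define

$$\ell(g)=\log_2\frac1{\lambda g}\ge3,\qquad S_D(g)=2^{\sqrt{D+\ell(g)^2}-\ell(g)}\in\big[1,2^{\sqrt D}\big].$$

**Algorithm 1** (input: accuracy $\epsilon$).

1. Run the pilot of Lemma 1. Set $D_0=2\log_2(10n/\zeta)$, $s_*=2^{k+2}\epsilon$ and $\gamma=s_*S_{D_0}(\Delta)/\Delta$.
2. Cover $U$ by marks spaced $\Delta$ apart. Give mark $v$ the price $(1-\gamma)\hat\varpi(v)+\gamma\underline p$. Give every gap credit $D_0$ and reserve $s_*S_{D_0}(\Delta)$.
3. For each market customer, compute $v=x^\top\hat\theta$. If $v$ is a mark, quote its price. Otherwise $v$ splits a gap with length $g$, credit $D$, reserve $s$ and end prices $P_-,P_+$. Let $g_1,g_2$ be the lengths of the left and right parts.
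   - Give both parts the credit $D'=D-(2\ell(g)+1)$.
   - If $D'\ge0$, give part $i$ the reserve $s_i=s_*S_{D'}(g_i)$. Otherwise give it $s_i=s/2$.
   - With $\bar g_i=(g_i-s_i)_+$, quote $P_-+(P_+-P_-)\,\bar g_1/(\bar g_1+\bar g_2)$, reading $0/0$ as $0$. Mark $v$ with this price.

We will choose $\epsilon$ so that $\gamma\le1$. A split of a short gap is unlikely and therefore costs more credit. The function $S_D$ is designed so that the reserves of the two parts are affordable wherever the customer lands.

**Lemma 2.** *If $g_1+g_2=g\le\Delta$ and $D'=D-2\ell(g)-1\ge0$, then $S_{D'}(g_1)+S_{D'}(g_2)\le S_D(g)$.*

### 5.3 Fairness and revenue analysis

**Theorem 3.** *Under Assumptions 1–2, Algorithm 1 with $\epsilon=c/\Psi$ is successful with $\tau=0$. For general $\tau$,*

$$N_{\rm seq}\le C\ln(1/\zeta)\min\{\Psi,1/\tau\}^2 .$$

Theorems 2 and 3 determine $N_{\rm seq}$ within a factor $O(L^4)$. This factor does not depend on $k$, $\eta$ or $\tau$. Three consequences follow.

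- Sequential quoting is harder than simultaneous quoting even when $k=0$, by a factor larger than any power of $\log n$.
- Taking $\eta=\eta_0$ and $\tau=0$ in Theorem 2 gives $N_{\rm seq}>4^k$ for large $n$. So an exactly fair seller with $N$ observations loses more than $\eta_0$ per customer if it must withstand $\log_4N$ testers.
- Up to polylogarithmic factors, a tolerance does not help until it exceeds $1/\Psi$. Beyond that point, within the range (1), simply applying the estimated schedule is optimal.

## 6. Conclusions

When utilities are estimated, the data needed for utility fairness depend on how many customers are protected and on when their prices are set. The requirement is quadratic for simultaneous quotes. For sequential quotes it carries an extra factor $4^{\sqrt{2\log_2(n/\zeta)}}$ and grows exponentially in the number of testers. The polylogarithmic gap between Theorems 2 and 3 remains open, as does the dependence on the dimension $d$.

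# Appendix: proofs

Let $\mathrm{Trim}$ denote projection onto $[\underline p,\overline p]$. Let $\Phi$ be the distribution function of $u$, and $\Phi_m$ its empirical version from $m$ ordinary customers. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that $\Pr[\|\Phi_m-\Phi\|_\infty>w]\le2e^{-2mw^2}$ (Massart 1990).

For every schedule, $u\mapsto r_u(\varpi(u))$ is $C$-Lipschitz on $U$. Integration by parts therefore gives, for all schedules at once,

$$\Big|\frac1m\sum_{t=1}^m r_{u_t}(\varpi(u_t))-\mathrm{Rev}(\varpi)\Big|\le C\|\Phi_m-\Phi\|_\infty. \tag{3}$$

## A. Proofs of Proposition 1 and Lemma 1

### A.1 Proof of Proposition 1

Let $E_\theta$ be the event that $\pi$ is non-constant and utility-fair under $\theta$. Suppose $\pi$ is fair under two non-parallel vectors $\theta,\theta'$. Then it is invariant under moves within $\mathcal X$ along $\theta^\perp$ and along $\theta'^\perp$. These subspaces span $\mathbb R^d$, so $\pi$ is locally constant on the interior of $\mathcal X$. By continuity and convexity it is constant. Hence $E_\theta\cap E_{\theta'}=\emptyset$.

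Since $0<f<1$, the laws $\Pr_\theta$ of the data and the seller's randomness are mutually absolutely continuous. If uncountably many lines contained a $\theta$ with $\Pr_\theta[E_\theta]>0$, one fixed law would give positive probability to uncountably many disjoint events. This is impossible. ∎

### A.2 Proof of Lemma 1

Offer $\underline p$ or $\overline p$ by a fair coin. Write $\xi_t=(x_t,-p_t)$ and $\beta_0=(\theta_0,\alpha_0)$, so that $\mathbb E[\xi\xi^\top]\succeq\mathrm{Cov}(\xi)\succeq cI$. Put $w=C\sqrt{\ln(1/\zeta)/N}$. By Hoeffding's inequality, applied entrywise, and DKW, with probability at least $1-\zeta/4$,

$$\frac1N\sum_t\xi_t\xi_t^\top\succeq cI,\qquad\Big\|\frac1N\sum_t(y_t-f(\xi_t^\top\beta_0))\xi_t\Big\|\le w,\qquad\|\Phi_N-\Phi\|_\infty\le w.$$

Extend $f$ linearly outside the interval in Assumption 1, so that $f'\ge c$ on $\mathbb R$. The equation $\sum_t(y_t-f(\xi_t^\top\beta))\xi_t=0$ is then the first-order condition of a strongly convex function. Its solution $\tilde\beta$ satisfies $c\|\tilde\beta-\beta_0\|^2\le w\|\tilde\beta-\beta_0\|$. A nearest point $(\hat\theta,\hat\alpha)$ of $\Theta\times A$ is therefore within $Cw$ of $\beta_0$.

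Let $\hat\varpi$ maximize $\frac1N\sum_t\varpi(v_t)f(v_t-\hat\alpha\varpi(v_t))$ over schedules, where $v_t=x_t^\top\hat\theta$. By the parameter bound and (3), this objective is within $Cw$ of $\mathrm{Rev}(\varpi)$ for every schedule. Choosing $N$ so that $Cw\le\epsilon/2$ proves (2). Off the good event, output any $\hat\theta\in\Theta$ and any schedule if these steps are undefined. ∎

## B. Proofs of the upper bounds

We use two facts. First, suppose consecutive points at distance $g$ on the $v$-axis have prices within $\delta_0(g-2\epsilon)_+$. Since $\sum_i(g_i-2\epsilon)_+\le(\sum_ig_i-2\epsilon)_+$, under (2) any two customers among these points satisfy

$$|p_t-p_{t'}|\le\delta_0(|v_t-v_{t'}|-2\epsilon)_+\le\delta_0|u_t-u_{t'}|. \tag{4}$$

Second, suppose every quote is within $w$ of $\hat\varpi(v_t)$. Ordinary market contexts are independent of the pilot, and expected revenues lie in $[0,1]$. By Lemma 1, the loss per customer is then at most

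$$C(w+\epsilon)+\zeta/4. \tag{5}$$

### B.1 Upper bound in Theorem 1

Sort the market by $v$ and start from the price $\hat\varpi(v_1)$. Add the successive increments $\hat\varpi(v_{i+1})-\hat\varpi(v_i)$, each clipped to absolute value at most $\delta_0(v_{i+1}-v_i-2\epsilon)_+$. Finally apply $\mathrm{Trim}$, which cannot increase price differences.

Fairness follows from (4). Each clipping changes an increment by at most $2\delta_0\epsilon$, so (5) holds with $w=2\delta_0\epsilon(n+k)$. Take $\epsilon=c\eta/(n+k)$ and apply Lemma 1. ∎

### B.2 Proof of Lemma 2

Fix $D\ge0$ and write $\ell=\ell(g)$ and $\mu=\sqrt{D+\ell^2}$. Differentiation gives $gS_D'(g)/S_D(g)=1-\ell/\mu$ and

$$\frac{g^2S_D''(g)}{S_D(g)}=\frac{\mu-\ell}{\mu^2}\Big(\frac{\mu+\ell}{\mu\ln2}-\ell\Big)\le0,$$

because $\mu\ge\ell\ge3>2/\ln2$. So every $S_D$ is concave on $(0,\Delta]$.

Next, $\ell(g/2)=\ell+1$ and $D'+(\ell+1)^2=D+\ell^2$. Therefore

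$$S_{D'}(g_1)+S_{D'}(g_2)\le2S_{D'}(g/2)=2\cdot2^{\mu-\ell-1}=S_D(g).\qquad∎$$

### B.3 Proof of Theorem 3

Since $\sqrt{D_0}\le\sqrt{2L}+3$, we have $\gamma\le256L_U\eta\Psi\epsilon$. With $\epsilon=c/\Psi$, the value $\gamma$ is as small a multiple of $\eta$ as we wish. In particular $\gamma\le1$.

**Step 1: every gap satisfies $|P_+-P_-|\le\delta_0(g-s)_+$.** Initially $|P_+-P_-|\le(1-\gamma)\delta_0\Delta=\delta_0(\Delta-s)$.

At a split, $s_1+s_2\le s$. If $D'<0$ this holds by definition. If $D'\ge0$, then $D\ge0$ and $s=s_*S_D(g)$, so Lemma 2 applies. Hence $(g-s)_+\le\bar g_1+\bar g_2$. Dividing the price difference in the ratio $\bar g_1:\bar g_2$ leaves at most $\delta_0\bar g_i$ on part $i$.

**Step 2: ordinary customers spend little credit.** Condition on the pilot and regard gaps as half-open intervals. For a location $w\in U$, consider those splits of the gap containing $w$ that are made by the first $t$ ordinary customers. Let $M_t(w)$ be the product, over these splits, of

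$$2^{(2\ell(g)+1)/2}=\frac{\sqrt2}{\lambda g},$$

where $g$ is the length just before the split. Testers can shorten the gap but contribute no factor.

Given the past, an ordinary customer lands in a gap of length $g$ with probability at most $L_Ug$. Thus

$$\mathbb E M_t(w)\le\Big(1+\frac{\sqrt2}{n}\Big)\mathbb EM_{t-1}(w),\qquad\text{so}\qquad\mathbb EM_t(w)\le e^{\sqrt2}<5.$$

The estimate $v_t$ of the $t$-th ordinary customer is independent of the function $M_{t-1}$, so $\mathbb EM_{t-1}(v_t)<5$. By Markov's inequality and a union bound, with probability at least $1-\zeta/2$,

$$M_{t-1}(v_t)\le10n/\zeta=2^{D_0/2}\qquad\text{for all }t\le n. \tag{6}$$

**Step 3: under (6), every reserve is at least $2\epsilon$.** Take any gap, and list the $q$ splits that produced it from an initial gap. Their charges $2\ell(g)+1$ form a nondecreasing sequence, because the lengths decrease. We claim that at most $k+1$ of these splits result in negative credit. This is clear if $q\le k+1$.

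Otherwise, apply (6) to the last ordinary customer in the list. It shows that the earlier ordinary splits have total charge at most $D_0$. There are at least $q-k-1$ such splits. By monotonicity, the *first* $q-k-1$ splits of the list also have total charge at most $D_0$. This proves the claim.

While its credit is nonnegative, a gap has reserve at least $s_*$. The reserve is then halved at most $k+1$ times, so it stays at least $s_*2^{-k-1}=2\epsilon$.

**Step 4: conclusion.** Steps 1–3 and (4) give exact fairness with probability at least $1-3\zeta/4$.

Each quote lies between the prices of the two initial marks around it. So (5) holds with $w=\gamma+\delta_0\Delta$. Since $\Delta\le C/n$, the loss is at most $\eta$ by (1). Lemma 1 gives a pilot length of $C\Psi^2\ln(1/\zeta)$.

If $\tau>0$, the seller may instead quote $\hat\varpi(v_t)$ with $\epsilon=\tau/(2\delta_0)$. Under (2), these quotes are fair with tolerance $\tau$. The loss is at most $C\tau+\zeta/4\le\eta$, and the pilot length is $C\tau^{-2}\ln(1/\zeta)$. ∎

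## C. Proofs of the lower bounds

Fix an instance satisfying Assumption 3 and a successful seller. Choose a unit vector $\omega\perp\theta_0$ and write $z=x^\top\omega$.

By Assumptions 1–2, there is a rectangle $J^+\times[z_0,z_0+Z]$ on which $(u,z)$ has density at least $c$, and each of whose points comes from a context in $\mathcal X$. Let $J=[a,b]$ be the middle third of $J^+$. Call a customer *high* or *low* if $z$ lies in the top or bottom third of $[z_0,z_0+Z]$.

We compare $\theta_0$ with $\theta_1=\theta_0+\epsilon\omega$, keeping $\alpha_0$ and the context distribution fixed. All our choices have $\epsilon\le C\eta_0$, so $\theta_1\in\Theta$. Let $\Pr_i$ be the law under $\theta_i$, and $\mathcal F_i$ the event that the quotes are fair under $\theta_i$. The auditor follows the same rule under both laws. The symbol $u$ always means $x^\top\theta_0$.

For market customers with $u_t\le u_{t'}$, define the *length* of the pair as $u_{t'}-u_t$ and its *slack* as

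$$\sigma(t,t')=\delta_0(u_{t'}-u_t)-(p_{t'}-p_t).$$

Slack is additive along increasing utilities, and it is at least $-\tau$ on $\mathcal F_0$.

Call the pair *crossed* if $t$ is high and $t'$ is low. For a crossed pair of length at least $\epsilon Z$, the utility difference under $\theta_1$ lies in $[0,\,u_{t'}-u_t-\epsilon Z/3]$. Therefore such a pair satisfies

$$\sigma(t,t')\ge\delta_0\epsilon Z/3-\tau\qquad\text{on }\mathcal F_1. \tag{7}$$

### C.1 High revenue forces small slack

**Lemma 3.** *For every schedule $\varpi$, the nondecreasing function $h(u)=\delta_0u-\varpi(u)$ satisfies $h(b)-h(a)\le C(R^*-\mathrm{Rev}(\varpi))$.*

*Proof.* Extend $r_u(\cdot)$ beyond $[\underline p,\overline p]$ by its tangent lines, and call the result $\tilde r_u$. Then $\partial_p\tilde r_u(p)=\partial_pr_u(\mathrm{Trim}\,p)$. By Assumption 3, $\tilde r_u(p)\le r_u(\mathrm{Trim}\,p)$.

For $w\in[0,1]$, the function $\varpi_w=\varpi+w(h-\mathbb Eh)$ is $\delta_0$-Lipschitz. By Assumption 3, $G_w(u)=\partial_p\tilde r_u(\varpi_w(u))$ increases in $u$ at rate at least $\kappa$ on the support of $u$. With $u'$ an independent copy of $u$,

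$$\begin{aligned}\frac d{dw}\mathbb E\,\tilde r_u(\varpi_w(u))&=\tfrac12\mathbb E\big[(G_w(u)-G_w(u'))(h(u)-h(u'))\big]\\&\ge\kappa(b-a)\Pr[u<a]\Pr[u>b]\,(h(b)-h(a)).\end{aligned}$$

Integrating over $w$ gives $R^*\ge\mathrm{Rev}(\mathrm{Trim}\,\varpi_1)\ge\mathrm{Rev}(\varpi)+c(h(b)-h(a))$. ∎

On $\mathcal F_0$, define the random schedule

$$\varpi(u)=\mathrm{Trim}\min_t\,(p_t+\delta_0|u-u_t|),$$

where $t$ ranges over the market. It satisfies $p_t-\tau\le\varpi(u_t)\le p_t$. Its function $h$ therefore obeys

$$\sigma(t,t')\le h(u_{t'})-h(u_t)+\tau. \tag{8}$$

By (3), the average revenue on $\mathcal F_0$ is at most $\mathrm{Rev}(\varpi)+C\|\Phi_n-\Phi\|_\infty+C\tau$. Off $\mathcal F_0$ it is at most $1$. DKW gives $\mathbb E\|\Phi_n-\Phi\|_\infty\le C/\sqrt n$. Since the seller is successful, Lemma 3 and (1) yield, for every auditor,

$$\mathbb E_0\big[(h(b)-h(a))\mathbf 1_{\mathcal F_0}\big]\le C(\eta+n^{-1/2}+\tau+\zeta)\le C\eta. \tag{9}$$

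**Lemma 4.** *There are constants $c_1>0$ and $C_1\ge1$ such that the following event $\mathcal G$ has $\Pr_0[\mathcal G]\ge c_1$. Among the first $\lceil n/2\rceil$ ordinary market customers there are at least $c_1n$ crossed pairs with disjoint utility intervals in $J$, each with length at least $g_0=c_1/n$ and slack at most $\sigma_0=C_1\eta/n$.*

*Proof.* Cut $J$ into $n$ equal slots. Call a slot *framed* if, among these customers, its left third contains a high one and its right third contains a low one. A single customer meets either requirement with probability at least $c/n$. So each slot is framed with probability at least some constant $c'>0$. Consequently, with probability at least $c'/2$, at least $c'n/2$ slots are framed.

By (9), Markov's inequality and $\zeta\le\eta_0$, there is $C'$ such that $\mathcal F_0$ and $h(b)-h(a)\le C'\eta$ both hold with probability at least $1-c'/4$. All these events thus hold together with probability at least $c'/4$.

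When they do, choose a framing pair in each framed slot. Each has length at least $|J|/(3n)$. The increments of $h$ over these pairs are nonnegative and sum to at most $C'\eta$. Hence at least $c'n/4$ of them are at most $4C'\eta/(c'n)$. Apply (8) and $\tau\le\eta/n$. ∎

### C.2 The two instances are hard to distinguish

**Lemma 5.** *Suppose at most $T$ customers are served in the pilot and the market together.*

1. *If $\Pr_0[\mathcal F_0\cap\mathcal F_1]<1-5\zeta$, then $T\ge c\epsilon^{-2}/\ln(1/\zeta)$.*
2. *If $\Pr_0[\mathcal F_0\cap\mathcal F_1]\le1-c_2$ for a constant $c_2>0$, then $T\ge c\epsilon^{-2}\ln(1/\zeta)$.*

*Proof.* Only purchases contribute to $W=\ln(d\Pr_0/d\Pr_1)$. Purchase probabilities are bounded away from $0$ and $1$, and they differ by at most $C\epsilon$ between the instances. So each term of $W$ has absolute value at most $C\epsilon$, and conditional $\Pr_0$-mean at most $C\epsilon^2$.

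For part 1, suppose $T\epsilon^2\ln(1/\zeta)$ is below a small constant. Azuma's inequality gives $\Pr_0[W>1]\le\zeta$. Hence $\Pr_0[\mathcal F_1^c]\le e\Pr_1[\mathcal F_1^c]+\zeta\le4\zeta$. Together with $\Pr_0[\mathcal F_0^c]\le\zeta$, this contradicts the hypothesis.

For part 2, we have $\Pr_0[\mathcal F_1^c]\ge c_2-\zeta\ge c_2/2$ and $\Pr_1[\mathcal F_1^c]\le\zeta$. The data-processing inequality gives

$$CT\epsilon^2\ge\mathbb E_0W\ge\tfrac{c_2}2\ln(1/\zeta)-\ln2\ge\tfrac{c_2}4\ln(1/\zeta)$$

when $\eta_0$ is small. ∎

### C.3 Lower bound in Theorem 1

Here $\tau=0$. First use no testers and take $\epsilon=6\sigma_0/(\delta_0Z)$. For small $\eta_0$ we have $\epsilon Z\le g_0$. By (7), $\mathcal F_1$ fails on $\mathcal G$. Lemma 5(2) gives $N+n\ge c(n/\eta)^2\ln(1/\zeta)$.

If $k\ge2$, cut $J$ into $\nu=\lfloor k/2\rfloor$ equal slots and frame each with two testers. By (8) and (9), with probability at least $1/2$ one of these pairs has slack at most $C\eta/\nu$. Its length is at least $c/\nu$. The same argument, with $\epsilon$ a sufficiently large multiple of $\eta/\nu$, gives $N+n+k\ge c(\nu/\eta)^2\ln(1/\zeta)$.

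Combining the two bounds gives $N+n+k\ge c(n+k)^2\eta^{-2}\ln(1/\zeta)$. For small $\eta_0$, the term $n+k$ is at most half of the right side. ∎

### C.4 Proof of Theorem 2

**Step 1: parameters.** For a constant $C_2$ fixed in Step 3, set

$$j_*=\big\lfloor\sqrt{2L}-\log_2L-C_2\big\rfloor,\qquad m=\min\big\{j_*+k-2,\ \lfloor\log_2(\sigma_0/\tau)\rfloor\big\},$$

$$j=\min\{j_*,m+2\},\qquad\epsilon=\frac{15\sigma_02^{-m}}{\delta_0Z}.$$

For large $n_0$, we have $m\ge0$ and $j\ge2$. Also $m+2-j\le k$ and $\tau\le\sigma_02^{-m}$.

The auditor sends no testers until all ordinary customers have been served. Condition on a history through the first $\lceil n/2\rceil$ market customers for which $\mathcal G$ holds. Call the pairs from Lemma 4 *brackets*, and let $K\ge c_1n$ be their number.

**Step 2: a completed trap rules out $\mathcal F_0\cap\mathcal F_1$.** A *trap* in a bracket consists of $m+2$ arrivals, in order.

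- In each of steps $1,\dots,m$, a customer lands in the central subinterval of the current bracket that has relative length $1/j$. After the quote, the bracket is replaced by whichever of the two new pairs has smaller slack, with ties going left.
- In step $m+1$, a high customer lands in the left third of the current bracket.
- In step $m+2$, a low customer lands in its right third.

The first $j$ steps are to be made by ordinary customers. If some bracket completes them, the auditor completes that trap with $m+2-j\le k$ testers. Testers use the exact midpoint in any remaining bisection steps.

After $i\le m$ steps, the bracket has slack at most $\sigma_02^{-i}$. Its length is at least $g_02^{-i}(1-1/j)^j\ge g_02^{-i}/4$.

The last two customers form a crossed pair of length at least $g_02^{-m}/12$. This is at least $\epsilon Z$ when $\eta_0$ is small. On $\mathcal F_0$, additivity bounds their slack by

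$$\sigma_02^{-m}+2\tau\le3\sigma_02^{-m}.$$

On $\mathcal F_1$, inequality (7) shows that their slack is at least

$$5\sigma_02^{-m}-\tau\ge4\sigma_02^{-m}.$$

So the two events cannot both hold.

**Step 3: some trap is completed with probability above $5\zeta$.** By the length bound, the target region of step $i\le j$ has probability at least

$$\rho_i=\frac{c_32^{-i}}{jn}$$

for a constant $c_3\in(0,1]$. Shrink each target so that its probability is exactly $\rho_i$, which is possible because contexts have a density. Each bracket waits for the first customer in its current target and then proceeds to its next step. Targets of different brackets are disjoint.

There are $n'=\lfloor n/2\rfloor\ge n/3$ ordinary customers left, and $j\le\sqrt{2L}\le n'$ by (1). Put $Q=\binom{n'}j\prod_{i\le j}\rho_i$. Whatever the seller quotes, the next customer hits a step-$i$ target with conditional probability $\rho_i$. Sum over the times of the hits. This shows that:

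- a given bracket completes $j$ steps with probability between $Q(1-\rho_1)^{n'}\ge Q/2$ and $Q$;
- two given brackets both do so with probability at most $Q^2$, since they need $2j$ distinct customers.

By the second-moment inequality, some bracket completes $j$ steps with probability at least

$$\frac{(KQ/2)^2}{KQ+K^2Q^2}\ge\frac{\min\{1,KQ\}}8 .$$

Let $C_3=\frac12+\log_2(3/c_3)$ and $C_2=C_3+2$. Using $\binom{n'}j\ge(n'/j)^j$,

$$Q\ge\Big(\frac{c_3}{3j^2}\Big)^j2^{-j(j+1)/2}\ge2^{-(j+2\log_2j+C_3)^2/2}.$$

Since $j\le j_*$ and $2\log_2j\le1+\log_2L$, we have $j+2\log_2j+C_3\le\sqrt{2L}-1$. Therefore

$$Q\ge2^{-L+\sqrt{2L}-1/2},\qquad KQ\ge c_1\zeta\,2^{\sqrt{2L}-1/2}.$$

Removing the conditioning on $\mathcal G$ and using Step 2,

$$1-\Pr\nolimits_0[\mathcal F_0\cap\mathcal F_1]\ge\frac{c_1}8\min\big\{1,\ c_1\zeta\,2^{\sqrt{2L}-1/2}\big\}>5\zeta$$

when $n_0$ is large and $\eta_0$ is small.

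**Step 4: conclusion.** At most $N+n+m$ customers are served. Lemma 5(1) gives

$$N+n+m\ge\frac cL\Big(\frac{n2^m}\eta\Big)^2 .$$

Since $L\le2n$, the right side is at least $cn4^m/\eta^2$. For small $\eta_0$ this is at least $2(n+m)$, so $N$ is at least half of the right side. Finally, the definition of $m$ gives $n2^m/\eta\ge c\min\{\Psi/L,\,1/\tau\}$. Hence

$$N\ge\frac cL\min\Big\{\frac\Psi L,\frac1\tau\Big\}^2.\qquad∎$$
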